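# Optimal step-response error rates for spectral model reduction of passive networks with integrator coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min and Mallada bounded, at a fixed frequency, the error of a low-rank model of a dynamic network, and left its time-domain accuracy open. We settle this question for connected undirected networks with integrator coupling whose heterogeneous nodes are output strictly passive, minimum phase, and of relative degree one. The worst-case step-response error of their rank-$k$ model is $O(\lambda_{k+1}^{-1/3})$, where $\lambda_{k+1}$ is the first discarded Laplacian eigenvalue, and the exponent is sharp already for $k=2$. Weighting the eigenvectors by inertia improves the exponent to $1/2$. On every network whose first discarded eigenvalue is large enough, the weighted model is within an absolute factor of the best rank-$k$ model. A network of $k$ aggregate nodes attains the same exponent, with a constant linear in $k$ and no block structure assumed. For $k\ge3$ its edge weights may be negative, and an example with $k=6$ shows that this cannot always be avoided.

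## I. Introduction

A group of nodes in a dynamic network is coherent when its members react to a disturbance in nearly the same way. Such a group can be replaced by one aggregate node, and this is how large power networks are commonly simplified. The reduced model is then used to predict transients, most often the response to a sudden power imbalance. It is therefore important to know how accurate that prediction is.

Classic slow coherency theory [4] finds the groups from the slow eigenvectors of $M^{-1}L$, where $M$ holds the inertias and $L$ is the Laplacian matrix. Weighted eigenvectors also give exact step responses when all node dynamics are proportional [5], and they remain in use for clustering [9]. These analyses rely on special node models. Error bounds in $\mathcal H_2$ or $\mathcal H_\infty$ are available for clustering identical agents [7] and for interface-preserving projections [8].

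For general heterogeneous nodes, Min and Mallada [1, Theorem 1] proved that the network transfer matrix is close to a rank-two matrix at a given frequency once $\lambda_3(L)$ is large. They left the corresponding time-domain question for future work. Their sequel [2] extends the bound to rank $k$. It also proves convergence of an aggregate model on a fixed frequency band, for stochastic block models whose blocks are assumed to be recovered exactly. The time-domain results that we know for general heterogeneous nodes [3], [6] concern a single coherent group.

This leaves a basic question: how well can $k$ aggregate nodes, or any model of rank $k$, reproduce the step response of a network at all times? An estimate on a fixed band does not determine the rate, because a step excites every frequency.

In this paper we answer the question for connected undirected networks with coupling $f(s)=1/s$ and passive nodes satisfying Assumption 1 below. Let $\lambda_{k+1}$ and $\mu_{k+1}$ be the $(k+1)$-th smallest eigenvalues of $L$ and $M^{-1}L$. When they are large, we prove the following.

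- The rank-$k$ model of [1], [2] has step-response error $O(\lambda_{k+1}^{-1/3})$. This order is attained on a four-node path with $k=2$.
- Its inertia-weighted version has error $O(\mu_{k+1}^{-1/2})$. On each individual network, every model of rank at most $k$ has error $\Omega(\mu_{k+1}^{-1/2})$.
- A network of $k$ aggregate nodes, found by spectral clustering, has error $O(k\mu_{k+1}^{-1/2})$. Its edge weight is positive for $k=2$, while for $k\geq3$ some weights may be negative. For $k=6$, insisting on nonnegative weights can force an error $\Omega(\mu_7^{-1/3})$.

The upper bounds do not depend on the number of nodes, and they need no gap between consecutive eigenvalues. For any positive real coupling, we also determine the error of the weighted model at every frequency, up to a factor that depends only on the node dynamics. The pointwise bound of [1] does not require passivity, whereas our results do.

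Section II introduces the network model and the clustering algorithm. Section III treats low-rank models and Section IV treats aggregate networks. Section V applies the results to power networks and gives the two examples. All proofs are in the Appendix.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\imath$ for the imaginary unit. $X^T$ is the transpose without conjugation, $[x]_i$ is the $i$-th entry of $x$, $\mathbb 1$ is the all-ones vector, and $e_i$ is a coordinate vector. Throughout, $1\le k<n$, and $k\ge2$ whenever a partition is involved.

## II. Preliminaries

### A. Network Model

Let $L$ be the Laplacian of a connected undirected graph on $n$ nodes with weights $A_{il}\ge0$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. With node dynamics $G(s)=\mathrm{diag}\{g_i(s)\}$ and coupling dynamics $f(s)$, the transfer matrix from disturbances $u$ to outputs $y$ is
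$$T(s)=\big(G^{-1}(s)+f(s)L\big)^{-1}.$$

Let $V_k$ hold the first $k$ orthonormal eigenvectors of $L$, and let $\Lambda_k=\mathrm{diag}\{\lambda_j\}_{j\le k}$. The model studied in [1], [2] is
$$T_k(s)=V_k\big(V_k^TG^{-1}(s)V_k+f(s)\Lambda_k\big)^{-1}V_k^T .$$
With $M_1=\|T_k(s_0)\|$ and $M_2=\max_i|g_i^{-1}(s_0)|$, those papers show that
$$\|T(s_0)-T_k(s_0)\|\le\frac{(M_1M_2+1)^2}{|f(s_0)|\lambda_{k+1}-M_2-M_1M_2^2}\tag{1}$$
whenever the denominator is positive.

A bound that holds for all times requires stability. As in [2], [3], we obtain it from passivity.

**Assumption 1.** The functions $g_i$ and $f$ are real rational and proper, and $f$ is positive real. There are $m_i>0$, $d>0$ and $\delta\ge0$ such that, for $\mathrm{Re}\,s\ge0$,
$$g_i^{-1}(s)=m_i\big(s+d+\Delta_i(s)\big),\qquad \mathrm{Re}\,\Delta_i(s)\ge0,\qquad|\Delta_i(s)|\le\delta .$$

Such constants exist whenever each $g_i$ is output strictly passive, has relative degree one, and has no zeros on the imaginary axis. The orders of the $g_i$ are arbitrary. We call $m_i$ the inertia of node $i$, and we set
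$$M=\mathrm{diag}\{m_i\},\qquad m_+=\max_im_i,\qquad \kappa=1+\delta/d .$$

We measure errors in the norm $\|X\|_M=\|M^{1/2}XM^{1/2}\|$, which lies between $(\min_im_i)\|X\|$ and $m_+\|X\|$. For a proper rational model $\tilde T$, let $Y(t)$ and $\tilde Y(t)$ be the step-response matrices of $T$ and $\tilde T$. Define
$$\mathrm{err}(\tilde T)=\sup_{t\ge0}\|Y(t)-\tilde Y(t)\|_M .$$
This quantity controls every input of bounded variation. By superposition, $\|M^{1/2}(y(t)-\tilde y(t))\|$ never exceeds $\mathrm{err}(\tilde T)$ times the total variation of $M^{-1/2}u$, with the initial jump included.

### B. Spectral Clustering

Let $Lx_j=\mu_jMx_j$, where $0=\mu_1<\mu_2\le\dots\le\mu_n$ and the $x_j$ are $M$-orthonormal. By the min-max principle, $\lambda_j/m_+\le\mu_j\le\lambda_j/\min_im_i$. We embed node $i$ at the point
$$F_i=\big([x_2]_i/\sqrt{\mu_2},\ \dots,\ [x_k]_i/\sqrt{\mu_k}\big).$$
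A partition $\mathcal I_1,\dots,\mathcal I_k$ of the nodes into nonempty groups has the weighted $k$-means cost
$$\Phi=\sum_{a=1}^k\ \min_{c}\sum_{i\in\mathcal I_a}m_i\|F_i-c\|^2 .$$

**Algorithm 1 (Spectral clustering).** If $k=2$, return the threshold cut of the numbers $F_i$ that has the least cost. If $k\ge3$, do the following.

1. Set $\theta=(k-1)/\mu_{k+1}$. Define $r_i>0$ by $\sum_lm_l\big(r_i-\|F_i-F_l\|\big)_+^2=\theta$.
2. Scan the nodes in nondecreasing order of $r_i$. Accept $i$ as a center if $\|F_i-F_c\|\ge r_i+r_c$ for every center $c$ accepted earlier.
3. Assign each node to a nearest center. Split groups arbitrarily until there are $k$ of them.

**Proposition 1.** *For every connected graph and all positive inertias, Algorithm 1 returns $k$ groups with*
$$\Phi\le\frac1{\mu_3}\quad(k=2),\qquad\qquad\Phi\le\frac{180\,k(k-1)}{\mu_{k+1}}\quad(k\ge3).$$

The case $k=2$ is due to Bolla and Tusnády [10], and we repeat the argument for completeness. Its extension in [11] uses $2^{k-1}$ groups, while [15] approximates a single function by $O(k)$ steps. Bounds for $k$ groups such as those of [12] involve the $k$-way expansion of the graph. We need exactly $k$ groups and a bound in terms of $\mu_{k+1}$ alone. The greedy rule is adapted from Mettu and Plaxton [14], and the use of disjointly supported test functions follows [13].

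## III. Low-rank Model Reduction for Passive Networks

Let $X_k=[x_1\ \cdots\ x_k]$ and $\Theta_k=\mathrm{diag}\{\mu_j\}_{j\le k}$. We replace $T_k$ by the inertia-weighted model
$$T_k^M(s)=X_k\big(X_k^TG^{-1}(s)X_k+f(s)\Theta_k\big)^{-1}X_k^T .$$
It uses the basis of classic slow coherency [4] but keeps the full node dynamics. It coincides with $T_k$ when all inertias are equal.

### A. Rank-$k$ Approximation of $T(s)$ at All Frequencies

**Theorem 2.** *Let Assumption 1 hold. For every $s$ with $\mathrm{Re}\,s\ge0$ that is not a pole of $f$,*
$$\kappa^{-2}\,\varepsilon_k(s)\le\|T(s)-T_k^M(s)\|_M\le\kappa^2\,\varepsilon_k(s),\qquad \varepsilon_k(s)=\max_{j>k}\frac1{|s+d+f(s)\mu_j|}.$$

In contrast with (1), this estimate is two-sided and needs no connectivity threshold. The factor $M_1M_2+1$, which can grow linearly with frequency, is replaced by the constant $\kappa$.

For $f=1$, Theorem 2 bounds the weighted $\mathcal H_\infty$ error by $\kappa^2/(d+\mu_{k+1})$, and so covers all finite-energy inputs. For $f=1/s$, the error at $s=\imath\sqrt{\mu_{k+1}}$ is at least $1/(\kappa^2d)$, however large $\mu_{k+1}$ is. The $\mathcal H_\infty$ error then stays bounded away from zero, and the time domain needs a separate analysis.

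### B. Rank-$k$ Approximation of the Step Response

The next theorem is our main result.

**Theorem 3.** *Let Assumption 1 hold with $f(s)=1/s$.*

1. *The weighted model satisfies*
$$\mathrm{err}(T_k^M)\le\frac5{\sqrt{\mu_{k+1}}}+\frac{4\delta^2}{d\,\mu_{k+1}} .$$
2. *Every proper rational $\tilde T(s)$ of rank at most $k$, of any order, satisfies*
$$\mathrm{err}(\tilde T)\ge\frac1{2\sqrt{\mu_{k+1}}+\kappa d}.$$
3. *If $\lambda_{k+1}\ge m_+\kappa^3d^2$, the unweighted model satisfies*
$$\mathrm{err}(T_k)\le11\Big(\frac{m_+}{d\,\lambda_{k+1}}\Big)^{1/3}.$$

Suppose that $\mu_{k+1}\ge\kappa^4d^2$. The bound in part 1 is then at most $9/\sqrt{\mu_{k+1}}$, and the bound in part 2 is at least $1/(3\sqrt{\mu_{k+1}})$. Hence $T_k^M$ is within a factor $27$ of the best rank-$k$ model of the same network. This factor does not depend on $n$, $k$, the graph or the node dynamics.

Part 3 with $k=2$ answers the question left open in [1]. Proposition 6 below shows that its exponent cannot be improved.

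## IV. Model Reduction to a Network of Aggregate Nodes

The model $T_k^M$ has low rank, but it need not be a network. The next algorithm turns it into one while keeping the eigenvalues $\mu_1,\dots,\mu_k$ exactly. Step 3 is the inertia-weighted form of the embedding refinement in [2].

**Algorithm 2 (Aggregate network).** The input is the network and a partition $\mathcal I_1,\dots,\mathcal I_k$.

1. Let $P\in\{0,1\}^{n\times k}$ have the indicator vectors of the groups as columns. Set $\hat M=P^TMP$.
2. Set $\hat g_a=\big(\sum_{i\in\mathcal I_a}g_i^{-1}\big)^{-1}$ and $\hat G=\mathrm{diag}\{\hat g_a\}$.
3. Compute a polar decomposition $\hat M^{-1/2}P^TMX_k=OS$, with $O$ orthogonal and $S\succeq0$. Set $\hat L=\hat M^{1/2}O\Theta_kO^T\hat M^{1/2}$.
4. Return $\hat T_k(s)=P\big(\hat G^{-1}(s)+f(s)\hat L\big)^{-1}P^T$.

**Theorem 4.** *Let Assumption 1 hold with $f(s)=1/s$. For any partition into $k$ groups, we have $\hat L\succeq0$ and $\hat L\mathbb 1=0$, the model $\hat T_k$ is stable, and*
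$$\mathrm{err}(\hat T_k)\le\kappa^2\Big(\frac1{\sqrt{\mu_{k+1}}}+\sqrt{8\Phi}\Big).$$
*For the partition returned by Algorithm 1,*
$$\mathrm{err}(\hat T_k)\le\frac{c_k\kappa^2}{\sqrt{\mu_{k+1}}},\qquad c_2=4,\quad c_k=38k\ \ (k\ge3).$$

By Theorem 3, this aggregate network is within a factor $3c_k\kappa^2$ of the best rank-$k$ model as soon as $\mu_{k+1}\ge\kappa^2d^2$. The groups need not be balanced.

For $k=2$, the setting of [1], the reduced graph is a single edge of positive weight:
$$\hat L=\mu_2\,\frac{\hat m_1\hat m_2}{\hat m_1+\hat m_2}\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad \hat m_a=\sum_{i\in\mathcal I_a}m_i .$$
This is the formula of [1] with $\mu_2$ in place of $\lambda_2$ and group inertias in place of group sizes. For $k\ge3$, $\hat L$ is the Laplacian of a graph that may have negative weights. We return to this point in Proposition 7.

Since Theorem 4 holds for every connected graph, a random graph model only has to supply a lower bound on $\mu_{k+1}$.

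**Corollary 5.** *Let Assumption 1 hold with $f(s)=1/s$. Divide the nodes into $k$ blocks of size at least $n_{\min}\ge2$. Within each block, join each pair independently with probability $p>0$ by an edge of weight $w_p>0$. Let the nonnegative weights between blocks be arbitrary. Outside an event of probability at most $ne^{-pn_{\min}/16}$, if the graph is connected then Algorithms 1 and 2 give*
$$\mathrm{err}(\hat T_k)\le c_k\kappa^2\sqrt{\frac{2m_+}{p\,w_p\,n_{\min}}}.$$

This covers the weighted stochastic block model of [1]. It allows degrees of order $\log n$, and it does not require the blocks to be recovered.

## V. Application: Frequency Response in Power Networks

A linearized power network has $f(s)=1/s$. A generator with inertia $m_i$, damping $d_i>0$, droop gain $\gamma_i\ge0$ and turbine time constant $\tau_i>0$ has
$$g_i^{-1}(s)=m_is+d_i+\frac{\gamma_i}{\tau_is+1}.$$
Assumption 1 holds with $d=\min_i d_i/m_i$ and $\kappa d=\max_i(d_i+\gamma_i)/m_i$, whatever the time constants are. After a step imbalance $u_0$, Theorem 4 gives, for every generator $i$ in group $a$,
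$$\sup_{t\ge0}|y_i(t)-\hat y_a(t)|\le\frac{c_k\kappa^2\,\|M^{-1/2}u_0\|}{\sqrt{m_i\,\mu_{k+1}}}.$$
The same quantity bounds the error in the predicted frequency nadir.

The two test cases below are solved analytically. Both have $f(s)=1/s$ and $g_i^{-1}(s)=m_i(s+1)$, so that $d=\kappa=1$.

### A. Test Case: Two Areas with Unequal Inertias

Take a path of four generators with inertias $3,1,1,3$ and edge weights $N^3,\,2N^2,\,N^3$. Here $\lambda_3=2N^3$ and $\lambda_2/\lambda_3\to0$ as $N\to\infty$, so the two areas are well separated.

**Proposition 6.** *On this network, for all large $N$, both $T_2$ and the two-node model of [1, Algorithm 2] have error at least $\lambda_3^{-1/3}/100$.*

On the same network, Theorem 4 gives $\mathrm{err}(\hat T_2)=O(\lambda_3^{-1/2})$. The unweighted models identify the areas correctly, but they miss the inter-area frequency by an amount of order one. The oscillation therefore drifts out of phase before it decays. This resembles the phase error of Galerkin methods for waves [17].

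### B. Test Case: Six Areas That Need Negative Weights

Subdivide each of the nine edges of the complete bipartite graph $K_{3,3}$. Give the six original nodes, called hubs, inertia $1$, and give the nine midpoints inertia $1/N$. Let all edges have weight $N^2$. Then $\mu_7=2N^3$ for $N\ge2$.

**Proposition 7.** *There is $c>0$ such that the following holds on this network for all large $N$. For every partition into six groups and every $6\times6$ Laplacian $\tilde L$ of an undirected graph with nonnegative weights, the model $\tilde T=P(\hat G^{-1}+\tilde L/s)^{-1}P^T$ has $\mathrm{err}(\tilde T)\ge c\,\mu_7^{-1/3}$.*

Thus, with the aggregate dynamics $\hat g_a$, the rate in Theorem 4 cannot be reached for all $k$ using nonnegative weights.

## VI. Conclusion

For passive networks with integrator coupling and large $\mu_{k+1}$, the best step-response error at rank $k$ has order $\mu_{k+1}^{-1/2}$. Inertia-weighted truncation attains it. So does an aggregate network, up to a factor $O(k\kappa^2)$, if signed weights are allowed for $k\geq3$. Unweighted truncation has worst-case exponent $1/3$. We do not know whether the factor $k$ is needed, or whether nonnegative weights suffice for $k=3,4,5$. Directed graphs and nodes without inertia are not covered.

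## References

[1] H. Min and E. Mallada, "Spectral clustering and model reduction for weakly-connected coherent network systems," arXiv:2209.13701, 2022.

[2] H. Min and E. Mallada, "Learning coherent clusters in weakly-connected network systems," *Proc. L4DC*, PMLR 211, pp. 1167–1179, 2023.

[3] H. Min, R. Pates, and E. Mallada, "A frequency domain analysis of slow coherency in networked systems," *Automatica*, vol. 174, 112184, 2025.

[4] J. H. Chow, *Time-Scale Modeling of Dynamic Networks with Applications to Power Systems*. Springer, 1982.

[5] F. Paganini and E. Mallada, "Global analysis of synchronization performance for power systems: bridging the theory-practice gap," arXiv:1905.06948, 2019.

[6] Y. Liu, Y. Liu, and P. You, "Coherency analysis in nonlinear heterogeneous power networks: A blended dynamics approach," arXiv:2511.06306, 2025.

[7] H.-J. Jongsma, P. Mlinarić, S. Grundel, P. Benner, and H. L. Trentelman, "Model reduction of linear multi-agent systems by clustering and associated $\mathcal H_2$- and $\mathcal H_\infty$-error bounds," arXiv:1610.02432, 2016.

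[8] N. Leiter and D. Zelazo, "Interface-preserving $\mathcal H_\infty$ model reduction of network systems," arXiv:2611.12583, 2026.

[9] G. Ogbonna and C. L. Anderson, "Generalized spectral clustering of low-inertia power networks," arXiv:2601.05949, 2026.

[10] M. Bolla and G. Tusnády, "Spectra and optimal partitions of weighted graphs," *Discrete Math.*, vol. 128, 1994.

[11] M. Bolla, V. Winstein, T. You, F. Seidl, and F. Abdelkhalek, "Regularity based spectral clustering and mapping the Fiedler-carpet," arXiv:2112.10637, 2021.

[12] P. Macgregor and H. Sun, "A tighter analysis of spectral clustering, and beyond," arXiv:2208.01724, 2022.

[13] J. R. Lee, S. Oveis Gharan, and L. Trevisan, "Multi-way spectral partitioning and higher-order Cheeger inequalities," arXiv:1111.1055, 2011.

[14] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, vol. 32, 2003.

[15] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan, "Improved Cheeger's inequality," *Proc. STOC*, 2013.

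[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[17] F. Ihlenburg and I. Babuška, "Finite element solution of the Helmholtz equation with high wave number, Part I," *Comput. Math. Appl.*, vol. 30, 1995.

## Appendix

We use the scaled Laplacian $\mathsf L=M^{-1/2}LM^{-1/2}$, whose orthonormal eigenvectors are $w_j=M^{1/2}x_j$. Let $W_k$ hold the first $k$ of them. Let $W_\perp$ and $\Theta_\perp$ hold the remaining eigenvectors and eigenvalues.

### A. Proof of Proposition 1

For a scalar or vector function $\phi$ on the nodes, put $\mathcal D(\phi)=\sum_{i<l}A_{il}\|\phi_i-\phi_l\|^2$. Since $x_j^TLx_j=\mu_j$, we have $\mathcal D(F)=k-1$.

**The case $k=2$.** We have $\sum_im_iF_i=0$. Hence the continuous function $c\mapsto\sum_im_i|F_i-c|F_i$ is positive at $\min_iF_i$ and negative at $\max_iF_i$. Let $c$ be a zero between these points, and let $\alpha$ be the $m$-weighted mean of $|F_i-c|$.

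The vector $\phi_i=|F_i-c|-\alpha$ is $M$-orthogonal to $x_1$ and $x_2$. Therefore
$$\sum_im_i\phi_i^2\le\mathcal D(\phi)/\mu_3\le\mathcal D(F)/\mu_3=1/\mu_3 .$$
The left side is the cost of cutting at $c$ and using the centers $c\pm\alpha$.

**The case $k\ge3$.** Note that $\theta=\mathcal D(F)/\mu_{k+1}$.

*Step 1: there are at most $k$ centers.* For each center $c$, define $\phi^c_i=(r_c-\|F_i-F_c\|)_+$. These vectors have disjoint supports, and $(\phi^c)^TM\phi^c=\theta$. For all $i,l$,
$$\sum_c(\phi^c_i-\phi^c_l)^2\le\|F_i-F_l\|^2 .$$
Indeed, if $i$ and $l$ lie in the supports of different centers $c$ and $c'$, then $r_c+r_{c'}\le\|F_c-F_{c'}\|$ gives $\phi^c_i+\phi^{c'}_l\le\|F_i-F_l\|$. Otherwise at most one term is nonzero, and each $\phi^c_i$ is a 1-Lipschitz function of $F_i$.

It follows that $\sum_c\mathcal D(\phi^c)\le\theta\mu_{k+1}$. If there were at least $k+1$ centers, Ky Fan's minimum principle would bound this sum below by $\theta(\mu_2+\dots+\mu_{k+1})>\theta\mu_{k+1}$. This is impossible.

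*Step 2: no small ball carries much cost.* Let $\rho_i$ be the distance from $F_i$ to the nearest center, and let $\nu=\sum_im_i\rho_i^2$. Splitting groups does not increase the cost, so $\Phi\le\nu$. We have $|\rho_i-\rho_l|\le\|F_i-F_l\|$, and the scanning order gives $\rho_i\le2r_i$.

Let $B_i=\{l:\|F_l-F_i\|\le\rho_i/4\}$. For $l\in B_i$ we have $\rho_l\le5\rho_i/4\le5(r_i-\|F_i-F_l\|)$. Hence
$$\sum_{l\in B_i}m_l\rho_l^2\le25\theta.\tag{2}$$

*Step 3: a test matrix.* Let $h=32k$. Put $K_{il}=0$ if $\rho_i\rho_l=0$, and otherwise put
$$K_{il}=\rho_i\rho_l\,q_{il}^{\,h},\qquad q_{il}=\frac{2\rho_i\rho_l}{\rho_i^2+\rho_l^2+\|F_i-F_l\|^2}.$$
Then $K\succeq0$, because $b^{-h}=\frac1{(h-1)!}\int_0^\infty t^{h-1}e^{-tb}\,dt$ for $b>0$ and the Gaussian kernel $e^{-t\|F_i-F_l\|^2}$ is positive semidefinite. Also $K_{ii}=\rho_i^2$.

We have $1-q_{il}^h\le h(1-q_{il})$ and $2\rho_i\rho_l(1-q_{il})\le2\|F_i-F_l\|^2$. Therefore
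$$K_{ii}+K_{ll}-2K_{il}=(\rho_i-\rho_l)^2+2\rho_i\rho_l(1-q_{il}^h)\le(1+2h)\|F_i-F_l\|^2 ,$$
where the term containing $q_{il}$ is absent if $\rho_i\rho_l=0$. Thus $\Gamma=M^{1/2}KM^{1/2}$ satisfies $\mathrm{tr}\,\Gamma=\nu$ and $\mathrm{tr}(\mathsf L\Gamma)\le(1+2h)\mathcal D(F)$.

For $l\notin B_i$ with $\rho_i\rho_l>0$,
$$q_{il}\le\frac{2\rho_i\rho_l}{\frac{17}{16}\rho_i^2+\rho_l^2}\le\Big(\frac{17}{16}\Big)^{-1/2},\qquad\text{so}\qquad q_{il}^h\le2^{-k}\le\frac1{2k}.$$
Apply the Schur test with the vector $(\sqrt{m_i}\rho_i)$, on the indices where $\rho_i>0$. Together with (2), it gives
$$\|\Gamma\|\le\max_i\sum_lm_l\rho_l^2q_{il}^h\le25\theta+\frac\nu{2k}.$$

Finally, $I\preceq W_kW_k^T+\mathsf L/\mu_{k+1}$. Taking the trace against $\Gamma$ yields
$$\nu\le k\|\Gamma\|+(1+2h)\theta\le\nu/2+(89k+1)\theta .$$
Hence $\Phi\le\nu\le180k\theta$. ∎

### B. Proof of Theorem 2

Let $\Delta=\mathrm{diag}\{\Delta_i\}$ and $Z=(s+d)I+\Delta$. For a real matrix $U$ with orthonormal columns and a real symmetric $\Sigma\succeq0$, consider
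$$\mathsf S=U\big(U^TZU+f\Sigma\big)^{-1}U^T,\qquad \mathsf S^0=U\big((s+d)I+f\Sigma\big)^{-1}U^T.\tag{3}$$
Both matrices are complex symmetric. Three cases are needed:

- $\mathsf T=M^{1/2}TM^{1/2}$ has this form with $(U,\Sigma)=(I,\mathsf L)$. We write $\mathsf T^0$ for the corresponding $\mathsf S^0$.
- $M^{1/2}T_k^MM^{1/2}$ has this form with $(U,\Sigma)=(W_k,\Theta_k)$.
- $M^{1/2}T_kM^{1/2}$ has this form with $U$ an orthonormal basis for the range of $M^{1/2}V_k$ and $\Sigma=U^T\mathsf LU$.

**Lemma 8.** *Under Assumption 1, every $\mathsf S$ of the form (3) is stable, and $\|\mathsf S(s)\|\le1/d$ for $\mathrm{Re}\,s\ge0$. For each real unit vector $z$, we have $z^T\mathrm{Re}\,\mathsf S(\imath\omega)z\ge0$ and*
$$\frac1\pi\int_{\mathbb R}z^T\mathrm{Re}\,\mathsf S(\imath\omega)z\,d\omega\le1,\qquad\frac1\pi\int_{\mathbb R}\|\mathsf S(\imath\omega)z\|^2d\omega\le\frac1d.\tag{4}$$
*The step response of $\mathsf S$ is*
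$$\frac1\pi\int_{\mathbb R}\mathrm{Re}\,\mathsf S(\imath\omega)\,\frac{\sin\omega t}{\omega}\,d\omega.\tag{5}$$

*Proof.* For $\mathrm{Re}\,s\ge0$, away from the poles of $f$, the Hermitian part of $U^TZU+f\Sigma$ is at least $dI$. Hence $\|\mathsf S\|\le1/d$ and $z^T(\mathrm{Re}\,\mathsf S)z\ge d\|\mathsf Sz\|^2$. Being rational and bounded there, $\mathsf S$ has no poles in the closed right half-plane.

Since $s\mathsf S(s)\to UU^T$ as $s\to\infty$, the impulse response starts at $UU^T$, and $\mathrm{Re}\,\mathsf S(\imath\omega)=O(\omega^{-2})$. Fourier inversion of its even extension shows that the impulse response equals $\frac1\pi\int_{\mathbb R}\mathrm{Re}\,\mathsf S(\imath\omega)\cos\omega t\,d\omega$ for $t\ge0$. Setting $t=0$ gives (4), and integrating in $t$ gives (5). ∎

The next identity reduces the heterogeneous error to a homogeneous one. A related product form for state-space projections appears in [8].

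**Lemma 9.** *Under Assumption 1, for every $\mathsf S$ of the form (3),*
$$\mathsf T-\mathsf S=(I-\mathsf S\Delta)(\mathsf T^0-\mathsf S^0)(I-\Delta\mathsf T).\tag{6}$$
*For $\mathrm{Re}\,s\ge0$, the two outer factors and their inverses have norm at most $\kappa$.*

*Proof.* The resolvent identity gives $\mathsf T=\mathsf T^0(I-\Delta\mathsf T)$ and $\mathsf S=(I-\mathsf S\Delta)\mathsf S^0$. So the right side of (6) equals
$$(I-\mathsf S\Delta)\mathsf T-\mathsf S(I-\Delta\mathsf T)=\mathsf T-\mathsf S .$$
The same two identities show that the inverses of the outer factors are $I+\mathsf S^0\Delta$ and $I+\Delta\mathsf T^0$. The norm bounds follow from Lemma 8, which also applies with $\Delta=0$. ∎

*Proof of Theorem 2.* Take $(U,\Sigma)=(W_k,\Theta_k)$. Then
$$\mathsf T^0-\mathsf S^0=W_\perp\big((s+d)I+f\Theta_\perp\big)^{-1}W_\perp^T,$$
which has norm $\varepsilon_k(s)$. Both inequalities follow from Lemma 9. ∎

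### C. Proof of Theorem 3

**A common estimate.** Let $\mathsf S=M^{1/2}\tilde TM^{1/2}$ have the form (3). Suppose that, for $s=\imath\omega$ with $0<|\omega|\le\Omega$,
$$(\mathsf T-\mathsf S)/s=(I-\mathsf SJ)\,B\,(I-J\mathsf T),\tag{7}$$
where $J(s)$ is diagonal, $\|J\|\le b_J$ and $\|B(s)\|\le b_B$. We claim that
$$\mathrm{err}(\tilde T)\le\frac2\Omega+b_B\Big(\sqrt{2\Omega/\pi}+b_J/\sqrt d\Big)^2.\tag{8}$$

The error in the step response is real symmetric, so it suffices to bound its quadratic form at a real unit vector $z$. We use (5). By the first inequality in (4), the frequencies $|\omega|>\Omega$ contribute at most $1/\Omega$ for each of $\mathsf T$ and $\mathsf S$. The remaining frequencies contribute at most
$$\frac{b_B}\pi\int_{-\Omega}^{\Omega}\|z-J\mathsf Sz\|\,\|z-J\mathsf Tz\|\,d\omega .$$
The Cauchy–Schwarz and Minkowski inequalities, with the second inequality in (4), give (8).

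**Part 1.** By (6), equation (7) holds with $J=\Delta$ and $B=W_\perp\big((s^2+ds)I+\Theta_\perp\big)^{-1}W_\perp^T$. Choose $\Omega^2=\mu_{k+1}/2$. We may then take $b_J=\delta$ and $b_B=2/\mu_{k+1}$. By (8),
$$\mathrm{err}(T_k^M)\le\frac2\Omega+\frac{2}{\mu_{k+1}}\Big(\frac{4\Omega}\pi+\frac{2\delta^2}d\Big)=\frac{2\sqrt2+4\sqrt2/\pi}{\sqrt{\mu_{k+1}}}+\frac{4\delta^2}{d\mu_{k+1}}.$$
The first numerator is less than $5$.

**Part 2.** We may assume that $\mathrm{err}(\tilde T)$ is finite. Taking the Laplace transform of $Y-\tilde Y$ gives
$$\big\|\big(T(s)-\tilde T(s)\big)/s\big\|_M\le\frac{\mathrm{err}(\tilde T)}{\mathrm{Re}\,s}\qquad(\mathrm{Re}\,s>0).\tag{9}$$
Let $\sigma=\sqrt{\mu_{k+1}}$. The matrix $\mathsf T(\sigma)$ is real symmetric, and
$$0\prec\mathsf T(\sigma)^{-1}\preceq(\sigma+\kappa d)I+\mathsf L/\sigma .$$
So $\mathsf T(\sigma)$ has at least $k+1$ eigenvalues that are at least $1/(2\sigma+\kappa d)$. By the Eckart–Young theorem, its distance to any matrix of rank at most $k$ is at least this number. Now apply (9) at $s=\sigma$.

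**Part 3.** Let $V_\perp$ and $\Lambda_\perp$ hold the discarded eigenpairs of $L$, and let $H=G^{-1}+L/s$. Since $T_kHV_k=V_k$ and $T_kLV_\perp=0$,
$$T-T_k=(I-T_kH)T=(I-T_kG^{-1})V_\perp V_\perp^TT .$$
From $HT=I$ we get $V_\perp^TT=s\Lambda_\perp^{-1}V_\perp^T(I-G^{-1}T)$. After scaling, (7) therefore holds with $J=Z$ and $B=M^{1/2}V_\perp\Lambda_\perp^{-1}V_\perp^TM^{1/2}$.

Choose $\Omega=(d\lambda_{k+1}/m_+)^{1/3}$. By hypothesis $\Omega\ge\kappa d\ge d$. We may thus take $b_J=2\Omega$ and $b_B=d/\Omega^3$, and we have $\sqrt{2\Omega/\pi}\le\Omega/\sqrt d$. Then (8) gives $\mathrm{err}(T_k)\le2/\Omega+9/\Omega$. ∎

### D. Proofs for Section IV

*Proof of Theorem 4.*

**Step 1: the reduced basis.** The matrix $\bar P=M^{1/2}P\hat M^{-1/2}$ has orthonormal columns, and $\bar P^TW_k=OS$. Put $U=\bar PO$. Since $\hat G^{-1}=P^TG^{-1}P$, the matrix $\mathsf S=M^{1/2}\hat T_kM^{1/2}$ has the form (3) with this $U$ and $\Sigma=\Theta_k$. It is stable by Lemma 8.

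Let $Q=(I-\bar P\bar P^T)W_k$. Then $Qe_1=0$ and $\sum_{j=2}^k\|Qe_j\|^2/\mu_j=\Phi$. Because $U^TW_k=S$ and $0\preceq S\preceq I$,
$$(W_k-U)^T(W_k-U)=2(I-S)\preceq2(I-S^2)=2Q^TQ .$$
Comparing diagonal entries shows that $Ue_1=w_1$ and that
$$W_k-U=R\,\Theta_k^{1/2}\quad\text{for some }R\text{ with}\quad\|R\|\le\|R\|_F\le\sqrt{2\Phi}.$$
The equality $Ue_1=w_1$ says that $Oe_1$ is proportional to $\hat M^{1/2}\mathbb 1$. Hence $\hat L\mathbb 1=0$. By construction, $\hat L\succeq0$.

**Step 2: the homogeneous error.** Define $\psi_\mu(s)=\sqrt\mu/(s^2+ds+\mu)$, so that $\psi_0=0$. Let $\Psi_k$ and $\Psi_\perp$ be the diagonal matrices of the $\psi_{\mu_j}$ for $j\le k$ and $j>k$. For diagonal $D$ we have $W_kDW_k^T-UDU^T=(W_k-U)DW_k^T+UD(W_k-U)^T$. Therefore
$$B:=(\mathsf T^0-\mathsf S^0)/s=W_\perp\Theta_\perp^{-1/2}\Psi_\perp W_\perp^T+R\Psi_kW_k^T+U\Psi_kR^T.\tag{10}$$

For $\mu>0$, the function $\psi_\mu$ is stable and has three properties.

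(a) Its impulse response is bounded by $1$. Indeed, this response is $\sqrt\mu\,\xi(t)$, where $\ddot\xi+d\dot\xi+\mu\xi=0$, $\xi(0)=0$ and $\dot\xi(0)=1$, and the energy $\dot\xi^2+\mu\xi^2$ is nonincreasing.

(b) $\frac1{2\pi}\int_{\mathbb R}|\psi_\mu(\imath\omega)|^2d\omega=\frac1{2d}$, by the standard formula for a second-order system.

(c) $|\psi_\mu(\imath\omega)|\le\chi(|\omega|/d)/d$ for $\omega\ne0$, where $\chi(x)^2=(1+\sqrt{1+x^{-2}})/2$. This follows from
$$|\psi_\mu(\imath\omega)|^{-2}=\mu-2\omega^2+\frac{\omega^2(\omega^2+d^2)}\mu\ge2|\omega|\sqrt{\omega^2+d^2}-2\omega^2 .$$

For $v>0$, we have $\chi(x)>\cosh v$ exactly when $x<1/\sinh2v$. Hence
$$\int_0^\infty(\chi(x)-1)\,dx=\int_0^\infty\frac{\sinh v}{\sinh2v}\,dv=\frac\pi4.\tag{11}$$

Put $\epsilon=\mu_{k+1}^{-1/2}+\sqrt{8\Phi}$, and let $z$ be a real unit vector. By (10) and (a)–(c), the impulse response of $B$ has norm at most $\epsilon$, and
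$$\frac1{2\pi}\int_{\mathbb R}\|Bz\|^2d\omega\le\frac{\epsilon^2}{2d},\qquad\|B(\imath\omega)\|\le\frac\epsilon d\,\chi(|\omega|/d).$$

**Step 3: the heterogeneous error.** Let $\alpha=\Delta\mathsf Sz$ and $\beta=\Delta\mathsf Tz$. By Lemma 8, each is bounded by $\delta/d$ on the imaginary axis and satisfies $\frac1{2\pi}\int_{\mathbb R}\|\cdot\|^2d\omega\le\delta^2/(2d)$. By (6) and the symmetry of $B$,
$$z^T(\mathsf T-\mathsf S)z/s=z^TBz-\alpha^TBz-\beta^TBz+\alpha^TB\beta .$$

All four terms are stable and strictly proper. The inverse transform of the first is bounded by $\epsilon$. We bound each of the others by $\frac1{2\pi}$ times the integral of its modulus on the imaginary axis. By Cauchy–Schwarz, the second and third terms each contribute at most $\epsilon\delta/(2d)$. For the fourth, write $\chi=1+(\chi-1)$ and use (11):
$$\frac1{2\pi}\int_{\mathbb R}|\alpha^TB\beta|\,d\omega\le\frac\epsilon d\cdot\frac{\delta^2}{2d}+\frac{\epsilon\delta^2}{d^2}\cdot\frac14 .$$
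Altogether,
$$\mathrm{err}(\hat T_k)\le\epsilon\Big(1+\frac\delta d+\frac{3\delta^2}{4d^2}\Big)\le\kappa^2\epsilon .$$
The last claim of the theorem follows from Proposition 1, since $1+\sqrt8<4$ and $1+\sqrt{1440k(k-1)}\le38k$. ∎

*Proof of Corollary 5.* We use the matrix Chernoff bound [16]. It concerns a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $b$. If the mean of the sum has least eigenvalue $\ell$, then the sum has least eigenvalue at most $\ell/2$ with probability at most $De^{-\ell/(8b)}$.

Apply it to the Laplacian of a block of size $n_a$, restricted to $\mathbb 1^\perp$. Here $D=n_a-1$, $b=2w_p$ and $\ell=pw_pn_a$. By a union bound, outside an event of probability at most $ne^{-pn_{\min}/16}$, every block has algebraic connectivity at least $pw_pn_{\min}/2$.

Edges between blocks can only increase the eigenvalues. Hence $\mu_{k+1}\ge\lambda_{k+1}/m_+\ge pw_pn_{\min}/(2m_+)$, and Theorem 4 applies. ∎

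### E. Proofs for Section V

*Proof of Proposition 6.* Put $a=N^3$, $b=2N^2$ and $\eta=b/a=2/N$. On even vectors $(z_1,z_2,z_2,z_1)$ and odd vectors $(z_1,z_2,-z_2,-z_1)$, the Laplacian acts respectively as
$$\begin{bmatrix}a&-a\\-a&a\end{bmatrix},\qquad\begin{bmatrix}a&-a\\-a&a+2b\end{bmatrix}.$$
On both, $M$ acts as $\mathrm{diag}\{3,1\}$. Hence $\lambda_3=2a$ and
$$\lambda_2=a+b-\sqrt{a^2+b^2}=b\big(1-\eta/2+O(\eta^2)\big).$$
The eigenvector for $\lambda_2$ is proportional to $(1,\xi,-\xi,-1)$, with $\xi=1-\lambda_2/a$.

In each of the three models below, the scaled transfer matrix divided by $s$ is a sum of terms $ww^T/(s^2+s+\mu)$ with real orthonormal vectors $w$. One value of $\mu$ has the form $N^2-cN+O(1)$, and the others are $0$ or of order $N^3$.

- For $T$, this value is the smaller root of $3\mu^2-(4a+6b)\mu+2ab=0$. It equals $\frac b2\big(1-\frac98\eta+O(\eta^2)\big)$, so $c=9/4$.
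- For $T_2$, it is $\lambda_2(1+\xi^2)/(3+\xi^2)=\frac b2\big(1-\eta+O(\eta^2)\big)$, so $c=2$.
- The algorithm of [1] returns the groups $\{1,2\}$ and $\{3,4\}$, each of inertia $4$, joined by an edge of weight $\lambda_2$. The value is $\lambda_2/2$, so $c=1$.

At $s=1+\imath N$ we have $s^2+s=2-N^2+3\imath N$. The norm of each sum is therefore $(1+o(1))/(N\sqrt{9+c^2})$. By (9) and the triangle inequality, both reduced models have error at least
$$\Big(\frac1{\sqrt{13}}-\frac4{15}-o(1)\Big)\frac1N .$$
For large $N$ this exceeds $1/(100N)$, which is at least $\lambda_3^{-1/3}/100$. ∎

*Proof of Proposition 7.*

**Step 1: the spectrum.** In an eigenvector with $\mu\ne2N^3$, the value at the midpoint between hubs $i$ and $l$ is $N^2([x]_i+[x]_l)/(2N^2-\mu/N)$. Eliminating the midpoints gives
$$(3N^2-\mu)(2N^2-\mu/N)=(3+\alpha)N^4,$$
where $\alpha$ runs over the adjacency eigenvalues $3,0,0,0,0,-3$ of $K_{3,3}$. The smaller roots are
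$$\mu_1=0,\qquad\mu_2=\dots=\mu_5=\tfrac32N^2-\tfrac98N+O(1),\qquad\mu_6=3N^2 .$$
All other eigenvalues are at least $2N^3$. This value is attained by vectors supported on the midpoints that sum to zero around each hub.

The vectors $w_1,\dots,w_6$ have entries $O(N^{-1/2})$ at the midpoints. The vector $w_6$ equals $\pm1/\sqrt6$ on the two sides of $K_{3,3}$.

**Step 2: an accurate model has nearly the same spectrum.** Suppose the claim fails. Then $\mathrm{err}(\tilde T)=o(1/N)$ along a sequence $N\to\infty$. Write
$$\Sigma=\hat M^{-1/2}\tilde L\hat M^{-1/2}=\sum_{j=1}^6\tilde\mu_jo_jo_j^T,$$
with $0=\tilde\mu_1\le\dots\le\tilde\mu_6$ and orthonormal $o_j$. Let $\bar P=M^{1/2}P\hat M^{-1/2}$.

Let $(\mu,w)$ be one of the pairs $(\mu_j,w_j)$ with $2\le j\le6$. Put $s=1+\imath\sqrt\mu$ and $\zeta=s^2+s$, so that $|\zeta+\mu|=O(N)$. Apply the scaled matrix in (9) to $(\zeta+\mu)w$ and take the squared norm. This gives
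$$\|(I-\bar P\bar P^T)w\|^2+\sum_j\frac{|\tilde\mu_j-\mu|^2}{|\zeta+\tilde\mu_j|^2}\,(o_j^T\bar P^Tw)^2\le\epsilon_N^2$$
for some positive $\epsilon_N\to0$.

Since $|\zeta+\tilde\mu_j|\le|\tilde\mu_j-\mu|+O(N)$, the vector $w$ lies within $o(1)$ of the span of those $\bar Po_j$ with $|\tilde\mu_j-\mu|\le N\sqrt{\epsilon_N}$. Counting dimensions and choosing the sign of $o_6$, we obtain
$$\tilde\mu_j=\mu_j+o(N)\quad(j\le6),\qquad\bar Po_6=w_6+o(1).$$

Moreover, the range of $\bar P$ approaches the span of $w_1,\dots,w_6$, and hence the span of the six hub coordinate vectors. If two hubs $i,l$ shared a group, then $e_i-e_l$ would be orthogonal to that range. So for large $N$ each group contains exactly one hub.

**Step 3: the signs give a contradiction.** Put $p_a=\hat m_a/\sum_b\hat m_b$. Then $p_a\to1/6$, and we may take $[o_1]_a=\sqrt{p_a}$. The numbers $\xi_a=[o_6]_a/\sqrt{p_a}$ tend to $+1$ on one side of $K_{3,3}$ and to $-1$ on the other. They satisfy
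$$\sum_{a=1}^6p_a(\xi_a^2-1)=0.\tag{12}$$

By Step 2,
$$\Sigma=\mu_2(I-o_1o_1^T)+(\mu_6-\mu_2)o_6o_6^T+o(N).$$
The off-diagonal entries of $\Sigma$ are nonpositive, so $(\mu_6-\mu_2)\xi_a\xi_b\le\mu_2+o(N)$ for $a\ne b$. Since $\mu_6-2\mu_2=\frac94N+O(1)$, it follows that $\xi_a\xi_b<1$ for large $N$.

Label the groups on one side $1,2,3$, with $|\xi_1|$ largest. If $|\xi_1|<1$, then $\sum_{a\le3}p_a(\xi_a^2-1)<0$. If $|\xi_1|\ge1$, we use $\xi_2^2,\xi_3^2<\xi_1^{-2}$ to get, for large $N$,
$$\sum_{a\le3}p_a(\xi_a^2-1)<(\xi_1^2-1)\Big(p_1-\frac{p_2+p_3}{\xi_1^2}\Big)\le0 .$$
The same argument applies to the other side. Adding the two inequalities contradicts (12). ∎
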